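\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\M}{\mathcal{M}_n}

\begin{document}

\title{On the oracle property of M-estimators under contamination: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klooster and Nielsen showed that redescending M-estimators of location are bounded, consistent and asymptotically equivalent to an infeasible estimator based on the uncontaminated observations. We give a simpler proof. Boundedness follows from one finite sample inequality, which covers bounded and unbounded loss functions together. Asymptotic equivalence follows from one application of Rolle's theorem, with no remainder terms. We also make precise the identification condition needed for consistency.
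\end{abstract}

\section{Introduction}
M-estimators were introduced by \citet{huber1964} to limit the effect of aberrant observations. Twenty years later, \citet{huber1984} determined how many such observations a location M-estimator can absorb before it breaks down. An estimator that does not break down may nonetheless be biased, so inference calls for more than a breakdown point.

\citet{kn2025}, henceforth KN, developed an asymptotic theory in which the share of `outliers' need not vanish. Their main result is an oracle property for redescending estimators such as Tukey's. It is built up in three theorems. The estimator is bounded in probability, whatever the `outliers'. It is consistent when the `outliers' diverge. Under smoothness conditions, it is within $o_p(n^{-1/2})$ of the infeasible estimator that uses only the `good' observations and the limit of the scale estimator.

We prove all three theorems by shorter arguments. For boundedness, we measure the loss on each `good' observation and the gain on each `outlier' in a common unit. The breakdown threshold then appears on summing, without truncation or case analysis. For the asymptotic distribution, we join the feasible and the infeasible estimator by a line segment in the location-scale plane. The score vanishes at both ends, so Rolle's theorem gives an exact formula for their difference. Neither step needs the Lipschitz or second moment conditions of KN.

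One hypothesis requires care. KN assume that the infeasible minimizers are near the true location, and their consistency proof takes this to mean that the minimum is well separated. We adopt that meaning for consistency. An example shows that the consistency theorem is false if the assumption only restricts exact minimizers. The issue does not affect our theorems on boundedness and the asymptotic distribution, which use neither form of the assumption.

We begin with the estimators and the earlier arguments. We then state the results, numbered as in KN, and examine the separation condition. Proofs are collected in the Appendix.

\section{Background}
\subsection{M-estimators for location}
Given data $y_1,\dots,y_n$ and a scale estimator $\hat\sigma>0$, let $\M$ be the set of minimizers of
\[
 R_n(\mu)=\sum_{i=1}^n\rho\Big(\frac{y_i-\mu}{\hat\sigma}\Big).
\]
The loss functions are those considered by KN.

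\begin{assumption}\label{a:rho}
The loss $\rho\colon\mathbb{R}\to[0,\infty)$ is even and continuous, vanishes only at zero and is non-decreasing on $[0,\infty)$. For some $x_*,\rho_*>0$ and $\psi_*\ge0$, it equals $\rho_*+\psi_*(|x|-x_*)$ whenever $|x|\ge x_*$.
\end{assumption}

The estimator is called redescending if $\psi_*=0$. The leading example is Tukey's loss, which is proportional to $1-(1-x^2/c^2)_+^3$, where $x_+=\max(x,0)$. The median and the Huber estimator have $\psi_*>0$.

\subsection{Earlier approaches to boundedness}
The basic idea is in \citet{huber1984}: compare the objective function at a distant location with its value at a fixed one, and bound what the `outliers' can gain from the move. Bounds of this kind, which express that $\rho$ is subadditive up to a constant, are also used by \citet{mm1999}. KN build on arguments for regression such as that of \citet{jn2019}. They truncate the `good' errors, examine six positions of an `outlier', and then tune several constants, separately for $\psi_*=0$ and $\psi_*>0$. We keep Huber's comparison and replace these steps by the two bounds in (\ref{e:two}).

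\subsection{Earlier approaches to the asymptotic distribution}
Deducing consistency from a well separated minimum is standard \citep[Theorem 5.7]{vdv1998}. So is linearizing the score in location and scale, along with the fact that an orthogonality condition removes the effect of scale estimation; see \citet{yohai1987} and \citet[Chapter 5]{js1996}. KN expand two score equations around the true parameter, subtract them, and control the remainder sums by Lipschitz and moment conditions. We connect the two solutions directly, and use that the derivatives of a redescending loss have compact support.

\section{Asymptotic results}
\subsection{The sequence of models}
Let $y_i=\mu_\circ+\sigma_\circ\varepsilon_i$, with $\mu_\circ$ and $\sigma_\circ>0$ fixed. A non-random set $\zeta_n$ of $h$ indices marks the `good' observations, and the remaining $n-h$ are `outliers'. We let $h/n\to\lambda\in(1/2,1]$. Write $\hat\varsigma=\hat\sigma/\sigma_\circ$ and
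\[
 Q_n(\mu,\sigma)=\frac1h\sum_{i\in\zeta_n}\rho\Big(\frac{y_i-\mu}{\sigma}\Big).
\]
The set $\M$ is non-empty and compact, and its smallest and largest elements are measurable, as we check in the Appendix. Measurable minimizers therefore always exist, and the suprema in the theorems below are random variables.

\subsection{Boundedness}
The first result places no restriction on the `outliers'.

\begin{assumption}\label{a:bound}\hphantom{x}\\
$(i)$: $\hat\varsigma\pto\varsigma$ for a constant $\varsigma>0$.\\
$(ii)$: $h^{-1}\sum_{i\in\zeta_n}|\varepsilon_i|=O_p(1)$.\\
$(iii)$: $h^{-1}\sum_{i\in\zeta_n}\rho(\varepsilon_i/\hat\varsigma)\pto\tilde\rho_\varsigma$ for a constant $\tilde\rho_\varsigma$.
\end{assumption}

KN impose $(ii)$ with $\varepsilon_i^2$ in place of $|\varepsilon_i|$. In place of $(iii)$, they ask that $h^{-1}\sum_{i\in\zeta_n}\rho(\varepsilon_i/\alpha)$ converges in probability to a continuous limit $\tilde\rho_\alpha$, uniformly for $\alpha$ near $\varsigma$. Their conditions imply ours.

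\begin{theorem}[Boundedness]\label{t:bound}
Let Assumptions \ref{a:rho}, \ref{a:bound} hold, with either\\
$(i)$: $\psi_*>0$ and $\lambda>1/2$; or\\
$(ii)$: $\psi_*=0$ and $\lambda>1/(2-\tilde\rho_\varsigma/\rho_*)$.\\
Then $\sup_{\mu\in\M}|\mu-\mu_\circ|=O_p(1)$.
\end{theorem}

Both cases come from one inequality. Let $\bar u$ and $\bar\rho$ be the averages of $|\varepsilon_i/\hat\varsigma|$ and $\rho(\varepsilon_i/\hat\varsigma)$ over $i\in\zeta_n$. In every sample, any minimizer $\mu=\mu_\circ+\hat\sigma t$ with $t\ne0$ satisfies
\begin{equation}\label{e:key}
 2-\frac nh\;\le\;\frac{\bar u+x_*}{|t|}+\frac{\bar\rho}{\rho_*+\psi_*|t|}.
\end{equation}
As $|t|\to\infty$, the right hand side falls to zero if $\psi_*>0$ and to $\bar\rho/\rho_*$ if $\psi_*=0$. This accounts for the two thresholds.

\subsection{The oracle property of redescending M-estimators}
We now compare $R_n$ with the infeasible criterion $Q_n(\mu)=Q_n(\mu,\varsigma\sigma_\circ)$.

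\begin{assumption}\label{a:cons}\hphantom{x}\\
$(i)$: Divergence: $\min_{j\notin\zeta_n}|\varepsilon_j|\pto\infty$.\\
$(ii)$: Separation: for all $0<\delta<B$, the gap
\[
 G_n(\delta,B)=\inf_{\delta\le|\mu-\mu_\circ|\le B}Q_n(\mu)-\inf_{\mu\in\mathbb{R}}Q_n(\mu)
\]
satisfies $\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathsf{P}\{G_n(\delta,B)\le\eta\}=0$.
\end{assumption}

Part $(ii)$ is Assumption 3.2$(iii)$ of KN in the sense in which their proof uses it; see Section \ref{s:sep}. They also take $\rho$ to be Lipschitz, which we do not need.

\begin{theorem}[Closeness]\label{t:cons}
Let Assumptions \ref{a:rho}, \ref{a:bound}, \ref{a:cons}$(i)$ hold, with $\psi_*=0$ and $\lambda>1/(2-\tilde\rho_\varsigma/\rho_*)$.\\
$(a)$: With probability tending to one, each $\mu\in\M$ minimizes $Q_n(\cdot,\hat\sigma)$.\\
$(b)$: If Assumption \ref{a:cons}$(ii)$ also holds, then $\sup_{\mu\in\M}|\mu-\mu_\circ|\pto0$.
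\end{theorem}

By part $(a)$, the `outliers' eventually matter only through $\hat\sigma$. The next conditions make this remaining effect negligible. Dots denote derivatives.

\begin{assumption}\label{a:dist}\hphantom{x}\\
$(i)$: $\hat\varsigma-\varsigma=O_p(n^{-1/2})$.\\
$(ii)$: $\rho$ is twice continuously differentiable.\\
$(iii)$: The `good' errors are independent copies of a variable $\varepsilon$ for which $\E\ddot\rho(\varepsilon/\varsigma)>0$ and $\E\varepsilon\ddot\rho(\varepsilon/\varsigma)=0$.\\
$(iv)$: For some measurable minimizer $\hat\mu_{\zeta_n}$ of $Q_n(\mu)$ and some $V_\varsigma>0$, we have $h^{1/2}(\hat\mu_{\zeta_n}-\mu_\circ)\overset{d}{\to}\mathsf{N}(0,\sigma_\circ^2V_\varsigma)$.
\end{assumption}

KN assume in addition that $\ddot\rho$ is Lipschitz, that $\varepsilon\ddot\rho(\varepsilon/\varsigma)$ has finite variance, and that all infeasible minimizers agree up to $o_p(n^{-1/2})$.

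\begin{theorem}[Asymptotic distribution]\label{t:dist}
Let Assumptions \ref{a:rho}, \ref{a:bound}, \ref{a:cons}$(i)$, \ref{a:dist} hold, with $\psi_*=0$ and $\lambda>1/(2-\tilde\rho_\varsigma/\rho_*)$. Then
\[
 \sup_{\mu\in\M}|\mu-\hat\mu_{\zeta_n}|=o_p(n^{-1/2}).
\]
In particular, $h^{1/2}(\hat\mu-\mu_\circ)\overset{d}{\to}\mathsf{N}(0,\sigma_\circ^2V_\varsigma)$ for every measurable $\hat\mu\in\M$.
\end{theorem}

The reason is that, with probability tending to one,
\begin{equation}\label{e:rolle}
 (\hat\mu-\hat\mu_{\zeta_n})\sum_{i\in\zeta_n}\ddot\rho(v_i)
 +(\hat\sigma-\varsigma\sigma_\circ)\sum_{i\in\zeta_n}v_i\ddot\rho(v_i)=0,
\end{equation}
where the $v_i$ are standardized residuals at a single intermediate location and scale. The first sum grows like $h$, while the second is $o_p(h)$.

\subsection{Non-redescending M-estimators}
For completeness, we include the contrasting result of KN for $\psi_*>0$. Our proof needs neither boundedness nor a uniform law of large numbers.

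\begin{assumption}\label{a:non}
The scale is known, $\hat\sigma=\sigma_\circ$. The `good' errors are i.i.d.\ $\mathsf{N}(0,1)$. Every `outlier' error equals $\xi+\max_{i\in\zeta_n}\varepsilon_i$, with $\xi>0$.
\end{assumption}

\begin{theorem}[Inconsistency]\label{t:non}
Let Assumptions \ref{a:rho}, \ref{a:non} hold, with $\psi_*>0$ and $1/2<\lambda<1$. Then there is a $\delta>0$ such that, with probability tending to one, no minimizer of $R_n$ is within $\delta$ of $\mu_\circ$.
\end{theorem}

\section{The separation condition}\label{s:sep}
Read literally, Assumption 3.2$(iii)$ of KN says only that the exact minimizers of $Q_n(\mu)$ approach $\mu_\circ$. Their proof passes from this to separation without further argument. We examine that step here. A reader who takes separation as given can skip this section and the proof of its lemma.

\subsection{Independent errors}
For i.i.d.\ `good' errors, the step can be justified in the cases of main interest.

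\begin{lemma}\label{l:sep}
Let Assumption \ref{a:rho} hold with $\psi_*=0$. Each of the following conditions implies Assumption \ref{a:cons}$(ii)$.\\
$(a)$: Assumption \ref{a:dist}.\\
$(b)$: The `good' errors are i.i.d., $\rho$ is Lipschitz and strictly increasing on $[0,x_*]$, and $Q_n(\mu)$ has a measurable minimizer $\hat\mu_{\zeta_n}\pto\mu_\circ$.
\end{lemma}

Part $(a)$ explains why Theorem \ref{t:dist} has no separation hypothesis. Part $(b)$ shows that the literal assumption gives consistency of the Tukey estimator with i.i.d.\ `good' errors. By Theorem \ref{t:cons}$(a)$, the literal assumption also suffices whenever $\hat\varsigma=\varsigma$.

\subsection{A counterexample}
In general the literal assumption is too weak. As in \citet{fd1982}, the trouble is a tie in the limiting criterion.

Take Tukey's loss $\rho=(1-K)/6$ with $K(x)=(1-x^2)_+^3$. Let $\mu_\circ=0$, $\sigma_\circ=\varsigma=1$ and $\hat\sigma=1+n^{-1/2}$. There is one `outlier', located at $n$, so $h=n-1$. Let $k$ be the largest integer with $2kK(1/5)<h-2k$. Put $k$ `good' observations at each of $3\pm1/5$ and the other $h-2k$ at zero.

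At scale $s\in\{1,\hat\sigma\}$, minimizing the loss means maximizing $\sum K\{(y_i-\mu)/s\}$. For large $n$, the groups near $0$, $3$ and $n$ contribute on disjoint ranges of $\mu$. The first group gives a peak of height $h-2k$ at zero, and the `outlier' gives a peak of height one. The second group peaks in $[3-1/5,3+1/5]$. There its contribution is symmetric and strictly concave, as $\ddot K(x)<0$ for $|x|\le2/5$. Its peak is thus at $3$, with height $2kK\{1/(5s)\}$.

For $s=1$, the peak at zero is strictly the highest, so zero is the only infeasible minimizer. However, its lead is at most $4$, by the maximality of $k$. Changing to $s=\hat\sigma$ raises the peak at $3$ by an amount of order $n^{1/2}$. Hence $\M=\{3\}$ for large $n$. The other hypotheses of KN's Theorem 3.2 all hold: $\rho$ is Lipschitz, the `good' errors take three values with convergent frequencies, the `outlier' diverges, $\lambda=1$ and $\tilde\rho_1<\rho_*$.

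\section{Discussion}
The oracle property rests on three observations. Inequality (\ref{e:key}) keeps the estimator away from diverging `outliers'. Since $\rho$ is flat in the tails, these then drop out of the minimization. Identity (\ref{e:rolle}) shows that scale estimation has no first order effect.

The practical message of KN is unchanged. The variance $V_\varsigma$ depends on the limit of the scale estimator, and they show that contamination shifts this limit for the interquartile range and the median absolute deviation. We have not revisited those results on scale.

\appendix
\section{Proofs}
Subtract $\mu_\circ$ from all observations and locations, and divide observations, locations and scales by $\varsigma\sigma_\circ$. The values of $R_n$ and $Q_n$ are unchanged. From now on, therefore, the true location is zero, $y_i=\varepsilon_i/\varsigma$, $\hat\sigma\pto1$ and $Q_n(\mu)=Q_n(\mu,1)$. When the `good' observations are i.i.d., $y$ denotes a generic one.

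The function $R_n$ is continuous. If $\psi_*>0$, it diverges as $|\mu|\to\infty$. If $\psi_*=0$, it equals $n\rho_*>R_n(y_1)$ for large $|\mu|$. Thus $\M$ is non-empty and compact. We have $\min\M\le a$ exactly when $\inf_{\mu\le a}R_n(\mu)=\inf_\mu R_n(\mu)$, and both infima can be taken over rationals. So $\min\M$ is measurable, and likewise $\max\M$.

\begin{proof}[Proof of Theorem \ref{t:bound}]
Let $\ell(t)=\rho_*+\psi_*|t|$. For all $u$ and all $t\ne0$,
\begin{equation}\label{e:two}
 \rho(u-t)\ge\rho(u)-\ell(t),\qquad
 \rho(u-t)\ge\Big(1-\frac{|u|+x_*}{|t|}\Big)\ell(t).
\end{equation}
The first bound holds because $\rho(x)$ is the $\psi_*$-Lipschitz function $\psi_*(|x|-x_*)_+$ plus a function with values in $[0,\rho_*]$. For the second, call the bracket $\theta$ and note that $\theta<1$. The bound is trivial if $\theta\le0$. Otherwise $|u-t|\ge|t|-|u|=x_*+\theta|t|$, so $\rho(u-t)\ge\rho_*+\psi_*\theta|t|\ge\theta\ell(t)$.

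Let $\hat\sigma t\in\M$ with $t\ne0$. Take $u=y_i/\hat\sigma$, and use the first bound for the `outliers' and the second for the `good' observations. This gives
\[
 0\ge R_n(\hat\sigma t)-R_n(0)\ge-(n-h)\ell(t)+h\Big(1-\frac{\bar u+x_*}{|t|}\Big)\ell(t)-h\bar\rho .
\]
Dividing by $h\ell(t)$ yields (\ref{e:key}).

By the condition on $\lambda$, there is a $B>0$ with $\gamma=2-1/\lambda-\tilde\rho_\varsigma/\ell(B)>0$. With probability tending to one, $2-n/h-\bar\rho/\ell(B)>\gamma/2$. As $\ell(t)\ge\ell(B)$ for $|t|\ge B$, inequality (\ref{e:key}) then gives $|t|\le\max\{B,2(\bar u+x_*)/\gamma\}$ for all minimizers. Finally, $\bar u$ and $\hat\sigma$ are $O_p(1)$.
\end{proof}

The next two proofs use that, if $f$ is continuous on $\mathbb{R}$ and constant on $\{|x|\ge x_*\}$, then
\begin{equation}\label{e:uc}
 \sup_{x\in\mathbb{R}}\big|f\{(x-m)/s\}-f(x)\big|\to0\quad\text{as }(m,s)\to(0,1).
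\end{equation}
Indeed, for $|m|\le1$ and $0<s\le2$, the difference vanishes unless $|x|\le2x_*+1$. On that interval $(x-m)/s\to x$ uniformly, and $f$ is uniformly continuous.

\begin{proof}[Proof of Theorem \ref{t:cons}]
$(a)$ By Theorem \ref{t:bound} and Assumption \ref{a:cons}$(i)$, with probability tending to one, all `outliers' are at least $\hat\sigma x_*$ away from $\M$. As $\rho\le\rho_*$, we then have, for all $\hat\mu\in\M$ and $\mu\in\mathbb{R}$,
\[
 hQ_n(\hat\mu,\hat\sigma)+(n-h)\rho_*=R_n(\hat\mu)\le R_n(\mu)\le hQ_n(\mu,\hat\sigma)+(n-h)\rho_* .
\]

$(b)$ By (\ref{e:uc}), $\Delta_n=\sup_x|\rho(x/\hat\sigma)-\rho(x)|\pto0$. Since $|Q_n(\mu,\hat\sigma)-Q_n(\mu)|\le\Delta_n$ for all $\mu$, on the event in $(a)$ each $\hat\mu\in\M$ has $Q_n(\hat\mu)\le\inf_\mu Q_n(\mu)+2\Delta_n$. A minimizer with $\delta\le|\hat\mu|\le B$ then forces $G_n(\delta,B)\le2\Delta_n$, which has vanishing probability by Assumption \ref{a:cons}$(ii)$. By Theorem \ref{t:bound}, the probability of a minimizer with $|\hat\mu|>B$ is arbitrarily small for large $B$.
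\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dist}]
It suffices to treat $\hat\mu=\min\M$ and $\hat\mu=\max\M$. Separation holds by Lemma \ref{l:sep}$(a)$, proved below, so $\hat\mu\pto0$ by Theorem \ref{t:cons}$(b)$.

The score $S(m,s)=\sum_{i\in\zeta_n}\dot\rho\{(y_i-m)/s\}$ vanishes at $(\hat\mu_{\zeta_n},1)$. On the event in Theorem \ref{t:cons}$(a)$, it also vanishes at $(\hat\mu,\hat\sigma)$. By Rolle's theorem, its derivative along the segment between these points is zero at some $(m,s)$. With $v_i=(y_i-m)/s$, this reads
\[
 (\hat\mu-\hat\mu_{\zeta_n})\,\frac1h\sum_{i\in\zeta_n}\ddot\rho(v_i)
 =-(\hat\sigma-1)\,\frac1h\sum_{i\in\zeta_n}v_i\ddot\rho(v_i),
\]
which is (\ref{e:rolle}). Both ends of the segment tend to $(0,1)$ in probability. Applying (\ref{e:uc}) to $\ddot\rho(x)$ and $x\ddot\rho(x)$, we can replace $v_i$ by $y_i$ in both averages with an error of $o_p(1)$. By the law of large numbers, the averages tend to $\E\ddot\rho(y)>0$ and $\E y\ddot\rho(y)=0$. Hence $\hat\mu-\hat\mu_{\zeta_n}=o_p(n^{-1/2})$ by Assumption \ref{a:dist}$(i)$. The limit distribution follows from Assumption \ref{a:dist}$(iv)$.
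\end{proof}

\begin{proof}[Proof of Theorem \ref{t:non}]
Here $\varsigma=\hat\sigma=1$. The function $Q(t)=\E\rho(y-t)$ is even and differentiable, being the convolution of the normal density with an even function of linear growth. Thus $\dot Q(0)=0$, and for a small fixed $t>0$,
\[
 \lambda\{Q(t)-Q(0)\}-(1-\lambda)\psi_*t=-2\gamma
\]
with $\gamma>0$. With probability tending to one, all `outliers' exceed $t+x_*$, so that $\rho(y_j-t)-\rho(y_j)=-\psi_*t$. The law of large numbers gives $\{R_n(t)-R_n(0)\}/n\pto-2\gamma$. As $\rho$ is uniformly continuous, there is a $\delta>0$ with $\{R_n(\mu)-R_n(0)\}/n\ge-\gamma$ for all $|\mu|\le\delta$ and all samples. With probability tending to one, $R_n(t)<R_n(\mu)$ for all these $\mu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:sep}]
In both cases $\hat\mu_{\zeta_n}\pto0$ and $\rho$ has a Lipschitz constant $C$. The functions $Q_n(\mu)$ and $Q(\mu)=\E\rho(y-\mu)$ share this constant, so the law of large numbers gives $Q_n\pto Q$ uniformly on compact sets. Taking limits in $Q_n(\hat\mu_{\zeta_n})\le Q_n(a)$ shows that zero minimizes $Q$. It is enough to show that it is the only minimizer, since
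\[
 G_n(\delta,B)\ge\min_{\delta\le|\mu|\le B}Q(\mu)-Q(0)+o_p(1).
\]

Let $W_n=h^{1/2}(Q_n-Q)$, and let $\dot\rho$ be a Borel version of the almost everywhere derivative of $\rho$, with $|\dot\rho|\le C$. Then $W_n(0)-W_n(\mu)=\int_0^\mu w_n(t)\,dt$, where $w_n(t)=h^{-1/2}\sum_{i\in\zeta_n}\{\dot\rho(y_i-t)-\E\dot\rho(y-t)\}$ has second moment at most $C^2$. So $\E\sup_{|\mu|\le\eta}|W_n(\mu)-W_n(0)|\le2C\eta$ for each $\eta>0$, and hence $W_n(\hat\mu_{\zeta_n})-W_n(0)=o_p(1)$.

Suppose that $Q(a)=Q(0)$ for some $a\ne0$. As $\hat\mu_{\zeta_n}$ minimizes $Q_n$ and zero minimizes $Q$,
\[
 h^{1/2}\{Q_n(a)-Q_n(0)\}\ge h^{1/2}\{Q_n(\hat\mu_{\zeta_n})-Q_n(0)\}\ge W_n(\hat\mu_{\zeta_n})-W_n(0)=o_p(1).
\]
By the central limit theorem, the left hand side has a centred normal limit. This limit has no mass below zero, so it is degenerate, and $\rho(y-a)=\rho(y)$ almost surely. For $b$ between $0$ and $a$ we have $|y-b|\le\max(|y|,|y-a|)$, whence $\rho(y-b)\le\rho(y)$ almost surely. Since $Q(b)\ge Q(0)$, equality holds almost surely.

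In case $(a)$, we have found that $Q$ is constant between $0$ and $a$, which contradicts $\ddot Q(0)=\E\ddot\rho(y)>0$. In case $(b)$, the points $0$, $a/2$, $a$ cannot all be equally far from $y$, so strict monotonicity forces $\rho(y)=\rho_*$ almost surely. Then $\min Q=\rho_*$. This is impossible, because $Q(\mu)<\rho_*$ for any $\mu$ in the support of $y$.
\end{proof}

\end{document}
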